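\documentclass{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lav}{\lambda_{\mathrm{av}}}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\pf}[1]{\medskip\noindent\textit{#1}}
\newcommand{\qedb}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Optimal dividends and the odds of survival\\ of a catastrophe insurer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We ask whether the optimal dividend decision of an insurer with shot-noise Cox claim arrivals can be read off from its ruin probability. We show that it can when the discount rate $q$ is small, the tails are light and the claim density is regular (for instance of phase type). Let $\lambda$ be the current claim intensity, and consider the odds of survival without dividends. Up to factors $q^{o(1)}$, the whole surplus is paid out if these odds are below $q\lambda$, nothing is paid if they lie between $q\lambda$ and $1/(q^{2}\sqrt{\lambda})$, and surplus beyond the latter level is paid out. This holds uniformly for $\lambda$ up to any fixed fraction of a critical intensity, above which every surplus is paid out. We prove that the critical intensity is finite for each $q$ and asymptotic to an explicit multiple of $1/q$. As a consequence, the non-action region has an explicit limit shape. It detaches from zero surplus at intensities of order $\log(1/q)$, even for exponential claims.
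\end{abstract}

\section{Introduction}

De Finetti \cite{dF} proposed expected discounted dividends as an alternative to the ruin probability for assessing an insurance portfolio. In the Cram\'er--Lundberg model the optimal strategy is of band type, and it reduces to a barrier for exponential claims, see Gerber \cite{Ger} and Azcue \& Muler \cite{AM}. Barriers remain optimal for completely monotone claim densities (Loeffen \cite{Loe}) and, in an age-dependent form, for exponential claims with renewal arrivals (Miao \cite{Miao}). For catastrophe business, a standard arrival model is the Cox process with shot-noise intensity, see Dassios \& Jang \cite{DJ}. Its ruin probabilities were studied by Albrecher \& Asmussen \cite{AA} and Pojer \& Thonhauser \cite{PT}.

Albrecher, Azcue \& Muler \cite{AAM} posed the dividend problem for this model. They characterized the value function through a Hamilton--Jacobi--Bellman equation and gave a convergent numerical scheme. Concerning the strategy, they proved that surplus in excess of the discounted value of all future premiums is paid out. Their computations for exponential claims show a barrier that rises with the intensity, then falls, and vanishes beyond a critical intensity. The dividend regions are also determined numerically in later work on a climate tipping point \cite{AAM2} and on Hawkes arrivals with capital injections \cite{ACL}.

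In this paper we ask how safe a catastrophe insurer must be before it pays dividends, and how endangered before it pays out everything. Let $\psi$ be the ruin probability without dividends, at the current surplus and the current intensity $\lambda$. For light tails, a regular claim density and a small discount rate $q$, we prove that, up to factors $q^{o(1)}$, dividends are withheld precisely when
\begin{equation}\label{rule}
q\lambda\;<\;\frac{1-\psi}{\psi}\;<\;\frac{1}{q^{2}\sqrt{\lambda}} .
\end{equation}
The two thresholds depend neither on the claim distribution nor on the catastrophe parameters. The rule holds uniformly for $\lambda$ up to any fixed fraction of the critical intensity, whose existence and asymptotic size we also establish. Outside the two $q^{o(1)}$-layers, the conclusions concern the exactly optimal decision. In particular, the barrier form seen numerically in \cite{AAM} for exponential claims does not persist for small $q$.

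The closest earlier picture is that of Reppen, Rochet \& Soner \cite{RRS} for a diffusion with mean-reverting drift. They prove that liquidation is optimal when the drift is very low. They also find a band between a liquidation boundary and a dividend boundary numerically, and explain it by solving the noiseless problem. For constant intensity, approximations of the best barrier in terms of the adjustment coefficient are classical, see Gerber, Shiu \& Smith \cite{GSS}; they correspond to the right-hand side of (\ref{rule}) at bounded $\lambda$. We know of no earlier result that locates the two boundaries in the shot-noise model, or that excludes further bands between them. The latter is the main difficulty, because the value function is not concave. We handle it by observing that optimal payments leave the difference between value and surplus unchanged. Along a path to ruin, this difference must therefore be removed by claims and catastrophes, and this forces the marginal value of capital to exceed one.

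Section \ref{s2} describes the model and the assumptions, and Section \ref{s3} collects basic results. Section \ref{s4} estimates the odds of survival. Section \ref{s5} treats the critical intensity, and Section \ref{s6} contains the main theorem and the limit shape. Section \ref{s7} works out the case of exponential claims, and Section \ref{s8} concludes. The proofs are given in the appendix.

\section{The model}\label{s2}

We use the model of \cite{AAM}. The free surplus and the intensity of the claim number process $N_t$ are
\[
X_t=x+pt-\sum_{j=1}^{N_t}U_j,\qquad
\lambda_t=\ul+e^{-dt}(\lambda-\ul)+\sum_{i=1}^{\widetilde N_t}Y_ie^{-d(t-T_i)} .
\]
Here $\lambda\ge\ul>0$, and $\widetilde N$ is a Poisson process of rate $\beta>0$ with arrival times $T_i$. The claims $U_j$ and the intensity jumps $Y_i$ form independent i.i.d.\ positive sequences. Put $m=\E U$ and $\lav=\ul+\beta\E Y/d$. The premium rate is $p=(1+\eta)m\lav$ with $\eta>0$, so the long-run profit rate is $\mu=\eta m\lav$.

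A dividend strategy $L$ is adapted, non-decreasing and c\`adl\`ag, and its payments may not make $X^L=X-L$ negative. With $\tau^L$ the time of ruin, the optimal value function is
\[
V(x,\lambda)=\sup_L\E\int_{[0,\tau^L)}e^{-qt}\,dL_t .
\]
Let $\tau^0$ be the time of ruin without dividends. Put $\psi(x,\lambda)=\PP(\tau^0<\infty)$, and let $\mathcal O=(1-\psi)/\psi$ be the \emph{odds of survival}. Write $\overline F(u)=\PP(U>u)$ and
\[
\alpha(r)=\E e^{rU}-1,\qquad
\kappa(r)=\ul\,\alpha(r)+\beta\big(\E e^{\alpha(r)Y/d}-1\big)-pr .
\]
The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] The claims have a density $f$, and there are $c_0,C_0>0$ and $k\ge0$ such that
\[
c_0(u\wedge1)^ke^{-C_0u}\le f(u)\le C_0\overline F(u)\qquad\text{for all }u>0 .
\]
\item[(A2)] There is $R>0$ with $\kappa(R)=0$, and $\kappa$ is finite in a neighbourhood of $R$.
\end{itemize}
They hold for all phase-type claims with exponential or bounded intensity jumps, and so in Examples 1 and 2 of \cite{AAM}.

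A convenient second state variable is
\[
z=(\lambda-\ul)/d,
\]
the expected number of claims still to come from past catastrophes. We call these claims \emph{old} and all others \emph{new}. We use $z$ and $\lambda$ interchangeably, and also write $V(x,z)$ and $\psi(x,z)$. We have
\begin{equation}\label{split}
X_t=x-S_t+\widetilde X_t,\qquad z_t=ze^{-dt}+\widetilde z_t .
\end{equation}
Here the total $S_t$ of the old claims is compound Poisson with mean number $n_t=z(1-e^{-dt})$, and $(\widetilde X,\widetilde z)$ is an independent copy of the model started at $(0,0)$. We let the filtration record which claims are old. These labels can be generated from independent uniform marks, so they change neither $V$ nor the claim intensity.

Finally, we put
\[
\ell=\log(1/q),\qquad K=p/q,\qquad h(x,z)=V(x,z)-x,\qquad A(z)=h(0,z),
\]
with $V=h=0$ for $x<0$. We write $h'$ for the upper right Dini derivative in $x$. Letters $c,C$ denote positive constants that do not depend on $q$ or on the state. Unless stated otherwise, $o(\cdot)$ refers to $q\to0$ and is uniform over the states considered.

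\section{Basic results}\label{s3}

The results of this section hold for every $q>0$. They are proved in Appendix \ref{a3}.

\begin{proposition}\label{basic}
On $[0,\infty)^2$, the function $h$ is continuous, non-decreasing in $x$ and non-increasing in $z$, with $0\le h\le K$. For $t,y\ge0$ and $0\le u\le x$,
\begin{align}
h'(x,z)&\le (q+\beta+\lambda)V(x,z)/p,\label{lip}\\
h(x,z)&\le p\,\E(\tau^0\wedge t)+K\,\PP(\tau^0>t),\label{rough}\\
V(x,z+y)&\ge\big(1-e^{-Ru+\alpha(R)y}\big)V(x-u,z).\label{thin}
\end{align}
\end{proposition}

Between jumps the problem is deterministic. This reduction is standard, see Davis \cite{Dav} and, for renewal arrivals, \cite[Prop.~3.2]{Miao}. Call a c\`adl\`ag path $x_t\ge0$ \emph{feasible} if $x+pt-x_t$ is non-negative and non-decreasing. Put $\Gamma_t=(q+\beta+\ul)t+n_t$, $m(x)=\E(U\wedge x)$ and
\[
g(x,z)=p-qx-\lambda m(x)+\lambda\,\E h(x-U,z)+\beta\,\E h(x,z+Y/d).
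\]

\begin{proposition}\label{opt}
We have
\begin{equation}\label{det}
h(x,z)=\max_{(x_t)\ \mathrm{feasible}}\int_0^\infty e^{-\Gamma_t}g(x_t,ze^{-dt})\,dt .
\end{equation}
Following a maximizing path, and restarting after each claim or catastrophe, gives an optimal strategy $L$. Let $\tau$ be its ruin time and $h_t=h(X^L_t,z_t)$. Lump payments do not change $h_t$, and between jumps $h_t$ is absolutely continuous with
\begin{equation}\label{ode}
\frac{dh_t}{dt}\ge-p+\lambda_t\int_0^\infty\big(h_t-h(X^L_t-u,z_t)\big)f(u)\,du .
\end{equation}
For every bounded stopping time $\rho\le\tau$,
\begin{equation}\label{mart}
h(x,z)=\E\Big(\int_0^\rho e^{-qt}\big(p-qX^L_t-\lambda_tm(X^L_t)\big)dt+e^{-q\rho}h_\rho\Big).
\end{equation}
\end{proposition}

From now on, $L$ and $\tau$ refer to this strategy. The next bound comes from a coupling that Miao \cite[Lemma~4.1]{Miao} uses for exponential claims. It involves only the free surplus.

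\begin{proposition}\label{couple}
For $\delta>0$ there is an adapted non-increasing c\`adl\`ag process $\Delta_t\in[0,\delta]$ such that, for every bounded stopping time $\sigma>0$,
\begin{equation}\label{gap}
\begin{split}
h(x+\delta,z)-h(x,z)\le{}&\E\int_0^{\sigma\wedge\tau^0}e^{-qt}\Delta_t\Big(\lambda_t\overline F(X_t)\big(C_0V(\delta,z_t)-1\big)-q\Big)dt\\
&+\E\Big(\1_{\{\sigma<\tau^0\}}e^{-q\sigma}\big(h(X_\sigma+\Delta_{\sigma-},z_\sigma)-h(X_\sigma,z_\sigma)\big)\Big).
\end{split}
\end{equation}
\end{proposition}

\section{The odds of survival}\label{s4}

Define a rate function and its signed version by
\[
I(x,z)=\sup_{r\le R}\{rx-z\alpha(r)\},\qquad J(x,z)=\operatorname{sign}(x-mz)\,I(x,z).
\]
The function $J$ is continuous, homogeneous of degree one and strictly increasing in $x$, with $J(0,z)=-z$. We write $J^\pm$ for its positive and negative parts. Thus $J^+$ is the supremum over $0\le r\le R$. The first assertion below is Lundberg's inequality, cf.\ \cite{AA,PT}. The proof is in Appendix \ref{a4}.

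\begin{proposition}\label{odds}
We have $\psi\le e^{-J^+}$. Uniformly for $z\le K^2$ and $I\le5\ell$,
\[
\psi=e^{-J^++o(\ell)},\qquad 1-\psi=e^{-J^-+o(\ell)},\qquad \log\mathcal O=J+o(\ell).
\]
\end{proposition}

\section{The critical intensity}\label{s5}

By \cite[Prop.~5.2]{AAM}, $V(x,\lambda)-x\to0$ uniformly as $\lambda\to\infty$. The computations there suggest more, namely that
\[
\lambda^*(q)=\inf\{\lambda_1\ge\ul:\ V(x,\lambda)=x+V(0,\lambda)\text{ for all }x\ge0,\ \lambda\ge\lambda_1\}
\]
is finite. The following result is proved in Appendix \ref{a5}.

\begin{theorem}\label{crit}
Under (A1) and (A2), $\lambda^*(q)<\infty$ for every $q>0$, and
\[
\lim_{q\to0}q\,\lambda^*(q)=\eta\,d\,\lav .
\]
\end{theorem}

In terms of $z$, the threshold is asymptotic to $z_c=\mu/(qm)$. At this level the expected cost $mz$ of the old claims equals the value $\mu/q$ of future profits. The same balance appears in the noiseless problem of \cite[Sec.~5]{RRS}.

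\section{Action and non-action regions}\label{s6}

In \cite{AAM}, the action region is where $V_x=1$ and the non-action region is where $V_x>1$. Since $V$ need not be differentiable, we read these conditions in terms of right Dini derivatives. We can now state the main result. The proofs for this section are in Appendix \ref{a6}.

\begin{theorem}\label{main}
Assume (A1) and (A2), and let $\eps\in(0,1)$. For all sufficiently small $q$, all $x\ge0$ and all $\ul\le\lambda\le(1-\eps)\eta d\lav/q$, the following hold.
\begin{enumerate}
\item[(1)] If $\mathcal O(x,\lambda)\le q^{1+\eps}\lambda$, then $V(x,\lambda)=x+V(0,\lambda)$.
\item[(2)] If $q^{1-\eps}\lambda\le\mathcal O(x,\lambda)\le q^{-2+\eps}/\sqrt\lambda$, then $(x,\lambda)$ lies in the non-action region. Moreover, both right Dini derivatives satisfy
\[
q^{\eps}\,\frac{\psi(1-\psi)}{q\sqrt\lambda}\;\le\;V_x-1\;\le\;q^{-\eps}\,\frac{\psi(1-\psi)}{q\sqrt\lambda}.
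\]
\item[(3)] If $\mathcal O(x,\lambda)\ge q^{-2-\eps}/\sqrt\lambda$, then $V(y,\lambda)=V(x,\lambda)+y-x$ for all $y\ge x$.
\end{enumerate}
\end{theorem}

\begin{remark}\normalfont
The strategy $L$ pays nothing in the interior of the region in (2). Lump payments are excluded because $h$ is strictly increasing there. Cancelling the continuous payments on a time interval of length $s$ costs $O(s)$ per unit in (\ref{det}), and gains a fixed amount per unit at the end of the interval.
\end{remark}

\begin{remark}\normalfont
Here is a heuristic reading of (\ref{rule}). Keeping the surplus in order to meet the old claims costs an amount of order $\lambda$ and returns an amount of order $(1-\psi)/q$. This gives the lower threshold. For a safe company, one more unit of capital lowers the ruin probability by about $\psi/\sqrt\lambda$. It protects profits of order $1/q$ and costs interest of order $q$. This gives the upper threshold.
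\end{remark}

Consider the liquidation level and the top barrier,
\begin{align*}
\underline x(\lambda)&=\sup\{x\ge0:\ h(\cdot,z)\text{ is constant on }[0,x]\},\\
\overline x(\lambda)&=\inf\{x\ge0:\ h(\cdot,z)\text{ is constant on }[x,\infty)\}.
\end{align*}

\begin{corollary}\label{shape}
Assume (A1) and (A2), and let $q\to0$, with $z$ depending on $q$.
\begin{enumerate}
\item[(1)] If $z/\ell\to y\in[0,\infty)$, then $\underline x/\ell\to x_-(y)$ and $\overline x/\ell\to x_+(y)$, where
\[
J(x_+(y),y)=2,\qquad J(x_-(y),y)=-1\ \text{ if }y>1,\qquad x_-(y)=0\ \text{ if }y\le1 .
\]
\item[(2)] If $z/\ell\to\infty$, $(\log z)/\ell\to a\in[0,1]$ and $\limsup z/z_c<1$, then
\[
\frac{\underline x-mz}{\sqrt{z\ell\,\E U^2}}\to-\sqrt{2-2a},\qquad
\frac{\overline x-mz}{\sqrt{z\ell\,\E U^2}}\to\sqrt{4-a}.
\]
\end{enumerate}
In both cases $[\underline x,\overline x]$ lies in the non-action region, except possibly for two end intervals of length $o(\overline x-\underline x)$.
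\end{corollary}

Since $x_-(y)>0$ for $y>1$, the non-action band detaches from zero surplus at $\lambda\sim d\log(1/q)$. At fixed $\lambda$, the top barrier is $\overline x\sim(2/R)\log(1/q)$.

\section{Example: exponential claim sizes}\label{s7}

For exponential claims, $\alpha(r)=mr/(1-mr)$, and $I=(\sqrt{x/m}-\sqrt z)^2$ as long as $x\le mz/(1-mR)^2$. With $y_0=2(1-mR)^2/(mR)^2$ we obtain
\[
x_-(y)=m\big((\sqrt y-1)^+\big)^2,\qquad
x_+(y)=\begin{cases}\dfrac2R+\dfrac{my}{1-mR},&y\le y_0,\\[2mm] m(\sqrt y+\sqrt2)^2,&y\ge y_0.\end{cases}
\]
So the free boundary of the limit shape consists of two parabolic arcs and a tangent segment. For $y>1$ and small $q$, the company pays out a small surplus entirely, retains an intermediate one, and skims a large one. The action region is therefore not of barrier type, in contrast to the Poisson and renewal models with exponential claims \cite{Ger,Miao}.

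For the portfolio of \cite[Example~1]{AAM} one finds $R\approx0.478$ and $\lambda^*(q)\sim0.235/q$. The computations there use $q$ between $0.15$ and $0.25$, and our asymptotic results do not contradict them.

\section{Conclusion and Outlook}\label{s8}

For small discount rates and under (A1) and (A2), the optimal dividend decision of a catastrophe insurer is governed by two thresholds for its odds of survival. The upper one acts as a solvency standard that the shareholders adopt in their own interest. The lower one marks where they stop holding capital for claims that are already on their way.

Several questions remain open. We have not described the two transition layers, which may contain further bands, nor the window $\lambda=(1+o(1))\lambda^*(q)$ in which the band disappears. Our assumptions exclude heavy tails and the deterministic claims of \cite[Example~3]{AAM}. It would also be interesting to know whether (\ref{rule}) holds for self-exciting arrivals.

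\appendix
\section{Appendices}

\subsection{Proofs of Section \ref{s3}}\label{a3}

We use three facts from \cite[Props.~3.1, 3.2 and Lemma~3.6]{AAM}. The function $V$ is continuous, it is non-increasing in $\lambda$, and it satisfies the dynamic programming principle. The latter says that, for any stopping time, $V$ is the supremum of the expected discounted dividends up to that time plus the expected discounted value of $V$ at that time.

\pf{Proof of Proposition \ref{basic}.}
Since lump payments are allowed, $h$ is non-negative and non-decreasing in $x$. The dividends up to time $t$ are at most $x+p(t\wedge\tau^0)$, which gives $h\le K$ and (\ref{rough}). Waiting for a time $\delta/p$ gives $V(x,z)\ge e^{-(q+\beta+\lambda)\delta/p}V(x+\delta,z)$, and (\ref{lip}) follows.

A company at $(x,z+y)$ faces the claims of a company at $(x-u,z)$, plus an independent stream whose total $S'$ satisfies $\E e^{RS'}=e^{\alpha(R)y}$. It can copy the dividends of the latter company as long as the additional claims total at most $u$. Hence $V(x,z+y)\ge\PP(S'\le u)V(x-u,z)$, which gives (\ref{thin}).\qedb

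\pf{Proof of Proposition \ref{opt}.}
A strategy is deterministic before the first jump. Apply dynamic programming at that jump. With $l_t=x+pt-x_t$ we have
\[
\int_{[0,\infty)} e^{-\Gamma_t}dl_t=x+\int_0^\infty e^{-\Gamma_t}(p-\Gamma_t'x_t)\,dt ,
\]
and this yields (\ref{det}) with a supremum. By Helly's theorem the feasible paths form a compact subset of $L^1(e^{-qt}dt)$, which depends continuously on $x$. The objective is jointly continuous in the state and the path. So a maximizer exists and can be selected measurably.

Every tail of a maximizer is a maximizer, both from $x_t$ and from $x_{t-}$. Hence lump payments preserve $h$, and between jumps
\[
dh_t/dt=(q+\beta+\lambda_t)h_t-g(X^L_t,z_t).
\]
Since $h$ is non-increasing in $z$, this implies (\ref{ode}). Compensating the jumps of $h_t$ gives (\ref{mart}). Adding Dynkin's formula for $e^{-qt}(X_t^L)^+$ shows that $\int_{[0,t]}e^{-qs}dL_s+e^{-qt}V(X^L_t,z_t)$, stopped at $\tau$, is a martingale. Letting $t\to\infty$ shows that $L$ is optimal.\qedb

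\pf{Proof of Proposition \ref{couple}.}
Let $L$ be optimal from $x+\delta$, and let the company at $x$ pay $(L_t-\delta)^+$. The gap between the two surpluses is $\Delta_t=(\delta-L_t)^+$. While the gap is positive, the lower surplus is $X_t$. Afterwards the two companies coincide. Put $\rho=\sigma\wedge\tau^0$. Their discounted dividends on $[0,\rho)$ differ by $\delta-e^{-q\rho}\Delta_{\rho-}-q\int_0^\rho e^{-qt}\Delta_tdt$. By dynamic programming, $h(x+\delta,z)-h(x,z)$ is thus at most
\[
\E\Big(-q\int_0^\rho e^{-qt}\Delta_tdt+e^{-q\rho}\big(V(X_\rho+\Delta_{\rho-},z_\rho)-V(X_\rho,z_\rho)-\Delta_{\rho-}\big)\Big).
\]
On $\{\sigma<\tau^0\}$ the last term is the one in (\ref{gap}). On the complement, use the compensation formula and the following consequence of (A1), valid for $0\le\Delta\le\delta$:
\[
\int_y^\infty\big(V(y+\Delta-u,z)-\Delta\big)f(u)\,du\le\Delta\,\overline F(y)\big(C_0V(\delta,z)-1\big).\eqno\blacksquare
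\]

\subsection{Proofs of Section \ref{s4}}\label{a4}

Throughout the appendix we put
\[
T=\ell^2,\qquad t_z=\log(1+z)/d,\qquad \iota(r)=r\alpha'(r)-\alpha(r).
\]
Then $n_{t_z}\ge z-1$ and $t_z\le C\sqrt z$. The function $\iota(r)$ is comparable to $r^2$ on compact subsets of $(-\infty,R]$, and $\iota(-\theta)\uparrow1$ as $\theta\to\infty$. The maximizer $r(x,z)\in[-\infty,R]$ in the definition of $I$ solves $z\alpha'(r)=x$ if $x<z\alpha'(R)$, and equals $R$ otherwise. Thus
\begin{equation}\label{Iform}
I=z\,\iota(r(x,z))+R\big(x-z\alpha'(R)\big)^+ .
\end{equation}
In particular, $z\,r(x,z)^2\le CI$ when $r(x,z)\ge0$. If $x<mz$, then $I\le z$. In that case, for fixed $\theta_1>0$, the number $\theta=\min\{-r(x,z),\theta_1\}$ satisfies
\begin{equation}\label{theta}
z\theta^2\le CI,\qquad \theta x+z\alpha(-\theta)\le-\iota(-\theta_1)I ,
\end{equation}
where $C$ depends on $\theta_1$. For all $\theta,t\ge0$, Chernoff's bound gives
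\begin{equation}\label{chern}
\PP(\tau^0>t)\le\PP(S_t\le x+pt)\le\exp\big(\theta(x+pt)+n_t\alpha(-\theta)\big).
\end{equation}
Finally, $z_t+\int_0^t\lambda_sds=z+\ul t+\sum_{T_i\le t}Y_i/d$. Hence, for $0\le r\le R$,
\begin{equation}\label{expm}
\exp\big(-r(X_t-x)+\alpha(r)(z_t-z)-\kappa(r)t\big)
\end{equation}
is the density process of the Esscher transform that weights a claim $u$ by $e^{ru}$ and an intensity jump $y$ by $e^{\alpha(r)y/d}$, cf.\ \cite{DJ,AA,PT}. In the next lemma we tilt old and new claims separately.

\begin{lemma}\label{tilt}
Let $z\le K^2$, $J^+(x,z)\le5\ell$ and $r=r(x,z)^+$. For small $q$ there are a probability measure $\Q\sim\PP$ on $\mathcal F_T$ and an event $\mathcal E\in\mathcal F_T$ with $\Q(\mathcal E)\ge c$, on which
\[
\tau^0\le T,\qquad \sup_{t\le T}\widetilde z_t\le\sqrt\ell,\qquad d\Q/d\PP\le e^{J^++C\sqrt\ell}.
\]
Under $\Q$, the intensities of old claims of size $u$, new claims of size $u$ and catastrophes of size $y$ are multiplied by factors in $[1,e^{ru}]$, $[1,e^{Ru}]$ and $[1,e^{\alpha(R)y/d}]$, respectively.
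\end{lemma}

\pf{Proof.}
Let $b=(x-z\alpha'(R))^++C_1$, where $C_1$ is a large constant. By (\ref{Iform}), $b\le C\ell$. Put $\zeta=\inf\{t:\widetilde X_t<-b\}$ and
\[
d\Q/d\PP=\exp\big(rS_{t_z}-\alpha(r)n_{t_z}\big)\exp\big(-R\widetilde X_{\zeta\wedge T}+\alpha(R)\widetilde z_{\zeta\wedge T}\big).
\]
The intensities change as stated. The event
\[
z\alpha'(r)+pt_z-C_1\le S_{t_z}\le z\alpha'(r)+\sqrt z
\]
has $\Q$-probability at least $c$. For large $z$ this follows from the central limit theorem, uniformly in $r\in[0,R]$. For bounded $z$ the event contains $\{S_{t_z}=0\}$, if $C_1$ is large enough.

Let $\mathcal E$ be its intersection with three further events: $\zeta\le T$, all new claims up to $T$ are at most $\sqrt\ell$, and $\sup_{t\le T}\widetilde z_t\le\sqrt\ell$. Each of these has $\Q$-probability $1-o(1)$. For the first, note that $\widetilde X_t/t\to-\kappa'(R)<0$ under the Esscher transform with parameter $R$. The other two follow from a union bound, since under this transform the claims and $\sup_{[j,j+1]}\widetilde z\le e^d\,\widetilde z_{j+1}$ have a uniformly bounded exponential moment, by (A2).

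On $\mathcal E$, (\ref{split}) gives $X_{t_z\vee\zeta}<0$, and $t_z\le T$. Also, on $\mathcal E$,
\[
\log(d\Q/d\PP)\le z\iota(r)+r\sqrt z+Rb+C\sqrt\ell\le J^++C\sqrt\ell .\eqno\blacksquare
\]

\pf{Proof of Proposition \ref{odds}.}
Since $\kappa\le0$ on $[0,R]$, optional stopping in (\ref{expm}) gives $\psi\le e^{-J^+}$. Lemma \ref{tilt} gives the matching lower bound. For $x<mz$, (\ref{theta}) and (\ref{chern}) give $\PP(\tau^0>t_z)\le\exp(-\iota(-\theta_1)I+C\sqrt\ell)$. As $\theta_1$ is arbitrary,
\begin{equation}\label{surv}
1-\psi\le\PP(\tau^0>t_z)\le e^{-J^-+o(\ell)} .
\end{equation}

For the lower bound on $1-\psi$ we may assume $x\le mz$, by monotonicity. By (\ref{split}),
\[
1-\psi(x,z)\ge(1-\psi(0,0))\,\PP(S_\infty\le x).
\]
Here $\psi(0,0)<1$, because there may be no jump before time $1$ and $\psi(p,0)\le e^{-Rp}$. Fix $\theta_1$. Suppose that $\theta=-r(x,z)\le\theta_1$ and that $z$ exceeds a large constant. Tilting by $-\theta$ and the central limit theorem then give
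\[
\PP(x-\sqrt z\le S_\infty\le x)\ge ce^{-I-\theta\sqrt z}\ge e^{-I-C\sqrt\ell}.
\]
Otherwise $z\le C+I/\iota(-\theta_1)$, and we use $\PP(S_\infty=0)=e^{-z}$. Since $\theta_1$ is arbitrary, the result follows.\qedb

\subsection{Proofs of Section \ref{s5}}\label{a5}

The first lemma concerns high intensities.

\begin{lemma}\label{high}
Fix $\eps,x_1,t_0,q_0>0$. The following hold as $z\to\infty$, uniformly over $q\le q_0$ with $z\ge(1+\eps)\ell$.
\begin{enumerate}
\item[(a)] $h(x_1,z)\to0$.
\item[(b)] $h(x_1,z)=A(z)$ for large $z$.
\item[(c)] Suppose also that $ze^{-dt_0}\ge(1+\eps)\ell$. For any $x\ge0$ and any stopping time $\sigma\le t_0$, put $\rho=\sigma\wedge\inf\{t:X^L_t\le x_1\}$. Then
\[
h(x,z)-A(z)\le-\big(e^{-qt_0}m(x_1)-o(1)\big)\E n_\rho+\E\big(\1_{\{\rho=\sigma\}}h_\rho\big).
\]
\end{enumerate}
\end{lemma}

\pf{Proof.}
(a) Choose $\theta$ with $-\alpha(-\theta)>1/(1+\eps)$. Since $K\le pe^{z/(1+\eps)}$, (\ref{chern}) gives $K\PP(\tau^0>t_z)\to0$. Applied at time $z^{-1/2}$, it also gives $\E(\tau^0\wedge t_z)\le z^{-1/2}+Ct_ze^{-c\sqrt z}$. Now use (\ref{rough}).

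(b) Choose $s\in(0,1/p]$ with $(1+\eps)e^{-2ds}>1$, and let $\delta=1\wedge(4C_0)^{-1}$. Apply (\ref{gap}) with $x\le x_1$ and $\sigma=2s$. Up to this time we have $X_t\le x_1+2$ and, by (a), $C_0V(\delta,z_t)\le1/2$. Since $\overline F(x_1+2)>0$, the first term in (\ref{gap}) is at most $-c\,\E(\Delta_s\1_{\{\tau^0>s\}})$. By (\ref{lip}) and (a), the second term is at most $C\,\E(\Delta_s\lambda_{2s}\1_{\{\tau^0>2s\}})$.

Survival up to $2s$ requires that no claim in $(s,2s]$ caused by a catastrophe before $s$ exceeds $x_1+2$. Given $\mathcal F_s$, this has probability $e^{-cz_s}$, independently of later catastrophes. Hence
\[
\E(\lambda_{2s}\1_{\{\tau^0>2s\}}\mid\mathcal F_s)\le C(1+z_s)e^{-cz_s}\1_{\{\tau^0>s\}}=o(1)\1_{\{\tau^0>s\}} .
\]
So $h(x+\delta,z)\le h(x,z)$ for all $x\le x_1$, which proves (b).

(c) Put $\Lambda_t=\int_0^t\lambda_sds\ge n_t$. Since $\lambda_t\to\infty$ uniformly on $[0,t_0]$, the integral in (\ref{mart}) is at most $-(e^{-qt_0}m(x_1)-o(1))\Lambda_\rho$. By (b), $h_\rho\le A(z_\rho)$ on $\{\rho<\sigma\}$. Staying at zero surplus shows that $A(z)\ge e^{-\Gamma_t}A(ze^{-dt})$. With (a), this gives
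\[
A(z_\rho)\le A(ze^{-d\rho})\le A(z)+\Gamma_\rho A(ze^{-d\rho})\le A(z)+o(1)\Lambda_\rho .
\]
Inserting these bounds into (\ref{mart}) proves (c).\qedb

The second lemma shows that survival is valuable below $z_c$, and that optimal dividends add little to the short-term risk of ruin.

\begin{lemma}\label{hold}
Fix $\eps,C_2>0$. For small $q$, $z\le(1-\eps)z_c$ and $0\le x\le C_2K$,
\[
V(x,z)\ge(1-\psi)(x+cK)-CT,\qquad \PP(\tau\le T)\le C(\psi+qT).
\]
\end{lemma}

\pf{Proof.}
We claim that on $\{\tau^0>T\}$, outside an event of probability $q^{10}$,
\begin{equation}\label{good}
z_T\le\ell^{3/2},\qquad X_T\ge c_1T,\qquad X_T\ge x-mz-q^{-2/3},
\end{equation}
where $c_1>0$ is a small constant. Indeed, $\E e^{\alpha(R)\widetilde z_t}$ is bounded, so $z_{T/2}$ and $z_T$ are at most $\ell^{3/2}$ with the required probability. If $z_{T/2}\le\ell^{3/2}$ and $X_{T/2}\ge0$, apply (\ref{expm}) on $[T/2,T]$ with $r=R/2$. Since $\kappa(R/2)<0$, the second inequality fails with probability at most $e^{-cT}$. The third follows from (\ref{expm}) with $r=\sqrt q$.

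From a state satisfying (\ref{good}), pay down to $c_1T$ and then pay at a constant rate $\mu'<\mu$. Lundberg's inequality for the premium rate $p-\mu'$ shows that the ruin probability is $o(1)$. As $\mu'$ is arbitrary, $h(X_T,z_T)\ge(1-o(1))\mu/q$. Since $mz\le(1-\eps)\mu/q$, (\ref{good}) implies
\[
V(X_T,z_T)\ge x+pT+cK .
\]
We always have $V(X_T,z_T)\le CK$. Paying nothing until $T$ therefore gives
\[
V(x,z)\ge\E\big(V(X_T,z_T)\1_{\{\tau^0>T\}}\big)-CT ,
\]
and the first assertion follows. On the other hand, $L_T+V(X_T^L,z_T)\le V(X_T,z_T)$ on $\{\tau>T\}$. So the optimality of $L$ gives
\[
V(x,z)\le\E\big(V(X_T,z_T)\1_{\{\tau>T\}}\big)+(x+pT)\,\PP(\tau\le T).
\]
Comparing the last two displays, we get $cK\,\PP(\tau\le T<\tau^0)\le(x+pT)\psi+CT$. This proves the second assertion.\qedb

\pf{Proof of Theorem \ref{crit}.}
Take $\sigma=t_0$ in Lemma \ref{high}(c). It shows that $h(\cdot,z)$ is constant whenever
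\begin{equation}\label{suff}
\big(e^{-qt_0}m(x_1)-o(1)\big)(1-e^{-dt_0})\,z\ge\sup h .
\end{equation}
For fixed $q$ this holds for all large $z$, so $\lambda^*(q)<\infty$.

We have $L_t\le x+\sup_{s\le t}\widetilde X_s$. The ratio $t^{-1}\sup_{s\le t}\widetilde X_s$ lies in $[0,p]$ and tends to $\mu$ almost surely. Hence $\sup h\le(1+o(1))\mu/q$ as $q\to0$. Given $\eps$, choose $x_1$ and $t_0$ large. Then (\ref{suff}) holds for all $z\ge(1+\eps)z_c$ when $q$ is small.

Conversely, let $z=(1-\eps)z_c$ and $x=2mz$. Then $\psi\to0$, so $h(x,z)\ge cK$ by Lemma \ref{hold}. But $A(z)\to0$ by Lemma \ref{high}(a), so $h(\cdot,z)$ is not constant. Since $dz_c=\eta d\lav/q$, the theorem follows.\qedb

\subsection{Proofs of Section \ref{s6}}\label{a6}

We start with an upper bound on the marginal value of capital.

\begin{lemma}\label{slope}
For small $q$ and all $x\ge0$,
\begin{align}
h'(x,z)&\le C\psi+C\ell K(e^{-I}+q^5)/\sqrt z&&\text{if }\ell^3\le z\le K^2,\label{sl1}\\
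h'(x,z)&\le C\ell^2K(e^{-J^+}+q^5)/\sqrt{1+z}&&\text{for all }z\ge0.\label{sl2}
\end{align}
\end{lemma}

\pf{Proof.}
In (\ref{gap}), drop the negative terms and let $\sigma\to\infty$. Then divide by $\delta$ and let $\delta\to0$. By Lemma \ref{high}(a), $A(z)\le1$ for $z\ge2\ell$. Hence
\[
h'(x,z)\le C_0\E\big(A(z_{\tau^0})\1_{\{\tau^0<\infty\}}\big)\le C_0\psi+C_0K\,\PP(\tau^0<\infty,\ z_{\tau^0}\le2\ell).
\]
Let $\ell^3\le z\le K^2$, and define $t^*\le C\ell$ by $ze^{-dt^*}=2\ell$. On the last event we have $\tau^0\ge t^*$, so $S_{t^*}\le x+pt^*$ and $S_\infty>x+\inf_t\widetilde X_t$. Outside an event of probability $q^{10}$, both $S_\infty-S_{t^*}$ and $-\inf_t\widetilde X_t$ are at most $C\ell$. So the last probability is at most $\PP(|S_\infty-x|\le C\ell)+q^{10}$.

If $I\le5\ell$, put $r=r(x,z)$. Otherwise, let $r$ be the maximizer for the point between $mz$ and $x$ at which $I=5\ell$. By (\ref{Iform}), $|r|\le C/\ell$, and we have $rx-z\alpha(r)\ge I\wedge5\ell$. Tilting by $r$ and applying the Berry--Esseen theorem gives
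\[
\PP(|S_\infty-x|\le C\ell)\le C\ell\,e^{-(I\wedge5\ell)}/\sqrt z .
\]
This proves (\ref{sl1}), and hence (\ref{sl2}) in the same range. For $z\le\ell^3$, use $h'\le CK\psi$. For $z>K^2$ we have $h'=0$ by Theorem \ref{crit}.\qedb

We turn to Theorem \ref{main}. Both $\mathcal O$ and $J$ increase in $x$, and $\lambda$ is comparable to $1+z$. By Proposition \ref{odds}, it suffices to prove the theorem for every $\eps$ and $z\le(1-\eps)z_c$, with $\mathcal O$, $\psi(1-\psi)$ and $\lambda$ replaced by $e^J$, $e^{-I}$ and $1+z$.

\pf{Proof of Theorem \ref{main}(1).}
By monotonicity we may assume $J(x,z)=-I^*$, where
\[
I^*=(1+\eps)\ell-\log(1+z)\in[\eps\ell/2,\,2\ell].
\]
Since $z\ge I^*$, we have $z\ge(1+\eps/2)\ell$. So Lemma \ref{high}(c) applies with $\eps/4$, $x_1=1$ and a small fixed $t_0$. Take
\[
\sigma=t_0\wedge\inf\{t:\ mn_t-S_t\ge\sqrt z\}.
\]
The martingale $mn_t-S_t$ has no upward jumps, and its predictable quadratic variation is $n_t\E U^2$. Therefore
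\[
\PP(\rho=\sigma)\le\E n_\rho/n_{t_0}+\E(mn_\rho-S_\rho)^2/z\le C\,\E n_\rho/z .
\]
On $\{\rho=\sigma\}$ we have $h_\rho\le h(x+pt_0-S_\sigma,z-n_\sigma)$. Choose $\theta$ as in (\ref{theta}), with $\iota(-\theta_1)\ge1-\eps/8$. Using (\ref{rough}), (\ref{chern}) and $-\alpha(-\theta)\le m\theta$, we obtain on this event
\begin{align*}
h_\rho&\le pt_z+K\exp\big(C+\theta pt_z+\theta x+z\alpha(-\theta)+\theta(mn_\sigma-S_\sigma)\big)\\
&\le pt_z+Ke^{-I^*+\eps\ell/2}=o(z).
\end{align*}
Hence $h(x,z)-A(z)\le(-m(1)+o(1))\,\E n_\rho\le0$.\qedb

\pf{Proof of Theorem \ref{main}(3).}
Define $x^*$ by
\[
J(x^*,z)=I^*:=(2+\eps)\ell-\tfrac12\log(1+z)\in[\ell,3\ell],
\]
and let $r=r(x^*,z)\in(0,R]$. Then $zr^2\le C\ell$. Start from $x\ge x^*$, fix $\delta\in(0,1]$ and put
\[
\xi_t=-r(X_t-x)+\alpha(r)(z_t-z),\qquad \sigma=1\wedge T_1\wedge\inf\{t:\xi_t\ge1\}.
\]
We have $rX_t-\alpha(r)z_t\ge I^*-\xi_t$, so $\sigma\le\tau^0$. Since $\alpha(r)\ge mr$, we also have $RX_t\ge I^*-1+Rmz_t$ for $t<\sigma$. As $\overline F(y)\le Ce^{-Ry}$ and $z_t\ge e^{-d}z$, it follows that
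\[
\lambda_t\overline F(X_t)V(\delta,z_t)\le CKe^{-I^*}\lambda_te^{-Rmz_t}\le Cq^{1+\eps},\qquad t<\sigma .
\]
By (\ref{sl2}), $h'(y,z_\sigma)\le C\ell^2q^{1+\eps}(e^{\xi_\sigma}+1)$ for $y\ge X_\sigma\ge0$. So (\ref{gap}) yields
\begin{equation}\label{top}
h(x+\delta,z)-h(x,z)\le-\frac q2\,\E\int_0^\sigma\Delta_tdt+C\ell^2q^{1+\eps}\,\E\big(\Delta_{\sigma-}(e^{\xi_\sigma}+1)\big).
\end{equation}

Let $\Psi(\xi)=e^{\xi^+}-1-\xi^+$ and $\Phi_t=\Psi(\xi_t)+t+\widetilde N_t$. Then $\Phi\ge0$, $\Phi_0=0$ and $e^{\xi_\sigma}+1\le C\Phi_\sigma$. By Taylor's formula and (A2), the drift of $\Phi$ before $\sigma$ is at most
\[
\Psi'(\xi_t)\big(\lambda_tmr-pr-d\,z_t\,\alpha(r)\big)+C\lambda_tr^2+C\le C\ell ,
\]
because the bracket is at most $r(\ul m-p)<0$. Since $\Delta$ is non-increasing, integration by parts gives
\[
\E(\Delta_{\sigma-}\Phi_\sigma)\le\E\int_{(0,\sigma]}\Delta_{t-}\,d\Phi_t\le C\ell\,\E\int_0^\sigma\Delta_tdt .
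\]
So the right-hand side of (\ref{top}) is non-positive for small $q$. Hence $h(\cdot,z)$ is constant on $[x^*,\infty)$.\qedb

\pf{Proof of Theorem \ref{main}(2).}
We now have
\begin{equation}\label{mid}
\log(1+z)-(1-\eps)\ell\le J(x,z)\le(2-\eps)\ell-\tfrac12\log(1+z).
\end{equation}
In particular, $x\le C(z+\ell)$. Write $h_0=h(x,z)$. If $J\ge\eps\ell/2$, then $\psi\to0$. If $J<\eps\ell/2$, then Proposition \ref{odds} and (\ref{mid}) give $K(1-\psi)\ge q^{-\eps/2+o(1)}(1+z)$. In both cases, Lemma \ref{hold} yields
\[
h_0\ge cK(1-\psi),\qquad h_0\ge c(1+z),\qquad h_0\ge q^{-\eps/3}.
\]
Consequently,
\begin{equation}\label{h0}
h_0\ge q^{o(1)}Ke^{-J^-},\qquad h_0/\sqrt{1+z}\ge cq^{-\eps/6},\qquad x+pT\le Ch_0 .
\end{equation}

Fix $0<\gamma<\eps/(12(k+1))$. Constants that multiply $\gamma$ in exponents will not depend on $\gamma$. Put
\[
u_1=q^\gamma,\qquad u_2=\gamma\ell,\qquad \nu_t=1+ze^{-dt},\qquad
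\rho=T\wedge\tau\wedge\inf\{t:\widetilde z_t>\sqrt\ell\},
\]
\[
\omega_t=h(X_t^L-u_1,z_t)-h(X_t^L-u_2,z_t).
\]
For $\delta\in(0,1]$ and real $y$, let $D(y,z')=(h(y+\delta,z')-h(y,z'))/\delta\ge0$. Step 1 bounds $\E\int_0^\rho\omega_tdt$ from above in terms of $D(x,z)$. Steps 2 to 4 bound it from below.

\medskip\noindent\underline{Step 1: carrying additional capital.}
Let $\sigma\le T\wedge\tau$ be a stopping time, and put $y=X_\sigma-L_{\sigma-}$. A company starting from $x+\delta$ can pay $L$ on $[0,\sigma)$ and then continue optimally. Hence
\[
1+D(x,z)\ge e^{-qT}\,\E\big(D(y,z_\sigma)+\1_{\{y\ge0\}}\big).
\]
Since $\PP(y<0)\le\PP(\tau\le T)$, Lemma \ref{hold} gives
\begin{equation}\label{carry}
\E D(y,z_\sigma)\le CB,\qquad B:=D(x,z)+\psi+qT .
\end{equation}
By (A1), $f\ge q^{C\gamma}$ on $[u_1,u_2+1]$. As $h(\cdot,z_t)$ is non-decreasing on the real line,
\[
\int_0^\infty D(X_t^L-u,z_t)f(u)\,du\ge q^{C\gamma}\omega_t .
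\]

For an integer $0\le j\le T$, sum (\ref{carry}) over the first $\lceil\ell^2\nu_j\rceil$ claim times after $j$, each truncated at $T\wedge\tau$. Let $\sigma_j$ be the last of these claim times. The compensation formula gives
\[
\E\int\1_{\{j<t<\sigma_j\wedge\rho\}}\lambda_t\omega_t\,dt\le C\ell^2\nu_j\,q^{-C\gamma}B .
\]
For $t\in[j,j+1]$ with $t<\rho$, we have $c\nu_j\le\lambda_t\le C\sqrt\ell\,\nu_j$. The upper bound shows that $\PP(\sigma_j<(j+1)\wedge\rho)\le e^{-\ell^2/2}$. Since $\omega_t\le K$, summing over $j$ gives
\begin{equation}\label{upper}
\E\int_0^\rho\omega_t\,dt\le q^{-C\gamma}B .
\end{equation}

\medskip\noindent\underline{Step 2: the jumps of $\overline h=h\wedge h_0$.}
We claim that there is a deterministic $W_t=q^{-o(1)}h_0/\sqrt{\nu_t}$ with the following property. For $t<\rho$,
\begin{equation}\label{W}
\overline h(0,z_t)\le W_t,\qquad h'(y,z_t)\le W_t\ \text{ if }0\le y\le x+pT\text{ and }h(y,z_t)\le h_0 .
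\end{equation}
By (\ref{h0}), such points satisfy $V(y,z_t)\le Ch_0$. If $z_t\le\ell^3$, the first bound is trivial and the second follows from (\ref{lip}). If $z_t>\ell^3$, then $A(z_t)\le1$. Since $z_t\le z+\sqrt\ell$, Lemma \ref{hold} gives $K(1-\psi(y,z_t))\le Ch_0$. By Proposition \ref{odds}, $Ke^{-I(y,z_t)}\le q^{-o(1)}h_0$. Now (\ref{sl1}) and (\ref{h0}) prove the claim.

Let $H_t(u)=\overline h(X_t^L,z_t)-\overline h(X_t^L-u,z_t)$ be the loss caused by a claim of size $u$. For a sufficiently small $\gamma'\in(0,\gamma]$, put
\[
G_t=\omega_t+q^{\gamma'}W_t+\overline h(0,z_t)\1_{\{X_t^L<u_1\}} .
\]
By (\ref{W}), $H_t(u)\le(1+u)W_t$ for all $u$, and $H_t(u)\le G_t$ for $u\le u_2$. By (A2), $\int_{u_2}^\infty(1+u)^2e^{Ru}f(u)\,du\le q^{\gamma'}$. Hence
\begin{equation}\label{H}
\int_0^\infty H_t(u)(1+u)e^{Ru}f(u)\,du\le CG_t .
\end{equation}

Next consider a catastrophe that raises $z_t$ by $y'\le\sqrt\ell$. For $u_2\le y\le x+pT$, (\ref{thin}) gives
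\[
h(y,z_t+y')\ge(1-q^{\gamma'})h(y-u_2,z_t)-u_2-q^{\gamma'}y .
\]
This is trivially true for $0\le y<u_2$ as well. By (\ref{h0}), the catastrophe therefore lowers $\overline h$ by at most
\begin{equation}\label{cat}
H_{t-}(u_2)+Cq^{\gamma'}h_0\le G_{t-}+Cq^{\gamma'}h_0 .
\end{equation}

\medskip\noindent\underline{Step 3: the time spent near zero surplus.}
Consider a maximizer $(x_t)$ of (\ref{det}), started at a state where $A\ge q^{-\eps/12}$. We claim that it spends at most $4u_1/p$ units of time below $u_1$.

At all later values $z'$ of the flow we have $A(z')\ge q^{-\eps/12}$, and so $z'<2\ell$. For $0\le y<v$, the definition of $g$ gives
\[
g(v,z')-g(y,z')\ge\ul A(z')\int_y^vf(u)\,du-C\ell(v-y).
\]
If $v\in\{u_1,2u_1\}$, the integral is at least $cu_1^k(v-y)$. By the choice of $\gamma$, the right-hand side is then at least $\ell^2(v-y)$.

So once $x_t\ge u_1$, the path stays at or above $u_1$; otherwise $x_t\vee u_1$ would be a better continuation. Suppose that it is below $u_1$ throughout $[0,4u_1/p)$. Replace it on this interval by $x_t\vee(pt\wedge2u_1)$, which gives a feasible path. On the first half, $g$ decreases by at most $C\ell u_1$. On the second half, it increases by at least $\ell^2u_1$. The discount factor is at least $1/2$ throughout. This contradicts optimality and proves the claim.

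Take $\Q$, $\mathcal E$ and $r$ from Lemma \ref{tilt}, and define
\[
\Theta=\int_0^\rho\sqrt{\nu_t}\,G_t\,dt .
\]
Consider the contribution to $\Theta$ of the last term of $G_t$. By (\ref{h0}), the times with $A(z_t)<q^{-\eps/12}$ contribute at most $CTq^{\eps/12}h_0$. All other times satisfy $ze^{-dt}<2\ell$. The $\Q$-expected number of jumps before $\rho$ in this deterministic range is $O(\ell^3)$. By the claim, these times contribute at most $C\ell^4u_1h_0$ in $\Q$-mean. Therefore
\begin{equation}\label{Theta}
\Theta\le\sqrt{1+z}\int_0^\rho\omega_tdt+\Theta',\qquad \Theta'\ge0,\quad\E_\Q\Theta'\le q^{\gamma'-o(1)}h_0 .
\end{equation}

\medskip\noindent\underline{Step 4: ruin forces $\Theta$ to be large.}
Let $\tau_j$ be the claim times. For $t\le\rho$, put
\[
\mathcal M_t=\sum_{\tau_j\le t}H_{\tau_j-}(U_j)-\int_0^t\lambda_s\int_0^\infty H_s(u)f(u)\,du\,ds .
\]
Let $\mathcal C$ be the sum of the right-hand sides of (\ref{cat}) over the catastrophes up to $\rho$.

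On $\mathcal E$ we have $\rho=\tau\le\tau^0\le T$, and $h_t$ moves from $h_0$ to $h_\tau=0$ without upward jumps. Let $s$ be the supremum of the times before $\tau$ at which $h_t\ge h_0$. Then $\overline h$ has left limit $h_0$ at $s$ (or value $h_0$, if $s=0$). On $(s,\tau)$, the integral in (\ref{ode}) equals $\int H_t(u)f(u)\,du$. Integrating (\ref{ode}) and adding the jumps in $[s,\tau]$, we get
\begin{equation}\label{down}
h_0\le pT+2\sup_{t\le\rho}|\mathcal M_t|+\mathcal C\qquad\text{on }\mathcal E .
\end{equation}

Under $\Q$, the process $\mathcal M$ is a martingale $\mathcal M^\Q$ plus a non-decreasing drift. We use Lemma \ref{tilt}, (\ref{H}) and the bounds $\lambda_t\le C\sqrt\ell\,\nu_t$ and $rze^{-dt}\le C\sqrt{\ell\nu_t}$. The total drift is at most
\[
C\int_0^\rho\big(rze^{-dt}+\sqrt\ell\big)G_t\,dt\le C\sqrt\ell\,\Theta ,
\]
and
\[
\langle\mathcal M^\Q\rangle_\rho\le C\int_0^\rho\lambda_tW_tG_t\,dt\le q^{-o(1)}h_0\Theta .
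\]
The $\Q$-compensator $\widehat{\mathcal C}$ of $\mathcal C$ is at most $C\Theta+CTq^{\gamma'}h_0$. By Lenglart's inequality \cite{Len}, for $a,v>0$,
\[
\Q\big(\sup\nolimits_{t\le\rho}|\mathcal M_t^\Q|\ge a,\ \langle\mathcal M^\Q\rangle_\rho\le v\big)\le v/a^2,\qquad
\Q\big(\mathcal C\ge a,\ \widehat{\mathcal C}\le v\big)\le v/a .
\]
Take $a=h_0/8$. On $\{\Theta\le q^{\gamma'/2}h_0\}$, the right-hand side of (\ref{down}) is then smaller than $h_0$, outside an event of $\Q$-probability $o(1)$. Hence
\[
\Q\big(\mathcal E\cap\{\Theta\le q^{\gamma'/2}h_0\}\big)=o(1).
\]
By (\ref{Theta}) and Markov's inequality, $\int_0^\rho\omega_tdt\ge q^\gamma h_0/\sqrt{1+z}$ on a subset of $\mathcal E$ with $\Q$-probability at least $c$. The density bound in Lemma \ref{tilt} now gives
\begin{equation}\label{lower}
\E\int_0^\rho\omega_t\,dt\ge q^{2\gamma}\mathcal R,\qquad \mathcal R:=e^{-J^+}h_0/\sqrt{1+z}.
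\end{equation}

\medskip\noindent\underline{Step 5: conclusion.}
By (\ref{upper}) and (\ref{lower}),
\[
D(x,z)+\psi+qT\ge q^{C\gamma}\mathcal R .
\]
By (\ref{h0}), $\mathcal R\ge cq^{-\eps/6}\psi$. We also have $\mathcal R\ge q^{1-\eps+o(1)}$. For $J\ge0$ this follows from (\ref{mid}) and (\ref{h0}), and for $J<0$ we have $\mathcal R\ge1$. So for every sufficiently small fixed $\gamma$, the terms $\psi$ and $qT$ can be absorbed. As $\gamma$ is arbitrary, (\ref{h0}) gives
\[
D(x,z)\ge q^{o(1)}Ke^{-I}/\sqrt{1+z},
\]
uniformly in $\delta\in(0,1]$. This is the lower bound in (2).

For $J\ge0$, the upper bound is (\ref{sl2}). For $J<0$, (\ref{rough}) and (\ref{surv}) give $h_0\le q^{-o(1)}Ke^{-I}$, and the upper bound follows from (\ref{W}) with $t=0$ and $y=x$.\qedb

\pf{Proof of Corollary \ref{shape}.}
Apply Theorem \ref{main} in the form just proved, with $\eps$ arbitrarily small. It gives
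\[
J(\overline x,z)=2\ell-\tfrac12\log(1+z)+o(\ell),\qquad
J(\underline x,z)=\max\{-z,\ \log(1+z)-\ell\}+o(\ell).
\]
It also places in the non-action region all points whose value of $J$ lies between these two, apart from margins of size $o(\ell)$. Assertion (1) follows because $J$ is homogeneous, continuous and strictly increasing in $x$. For (2), use that $I=(1+o(1))(x-mz)^2/(2z\,\E U^2)$ when $I=o(z)$.\qedb

\end{document}
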